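# On the Number of Empty Cells That the Group Lasso Can Tolerate in ANOVA Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study $K$-way ANOVA layouts with $m$ arbitrarily placed empty cells, in which at most $s$ of the $2^K$ effects are non-zero. We prove that the largest mean square of a table with $m$ non-zero entries is at most $m$ times its average mean square, whatever the numbers of levels. Consequently, for a fixed layout with growing replication, a group lasso built on mean squares selects the true model whenever $2sm<2^K$. When $m$ is a power of two, no procedure improves this condition. The ordinary group lasso falls short: with $I\ge3$ levels per factor, equal replication and one empty cell, it fails for an exponentially smaller $s$ under all non-random weights. For equal levels and replication, we also determine the growth rates of $s$ and $m$ at which the restricted eigenvalue condition can fail. Finally, for Gaussian errors of known variance and $8smK\le 2^K$, we obtain complete-table error bounds in polynomial time, even when the restricted eigenvalue is exponentially small.

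**AMS subject classifications:** Primary 62J10; secondary 62J07.

**Keywords and phrases:** ANOVA, Empty Cells, Group Lasso, Model Selection, Restricted Eigenvalue, Uncertainty Principle.

## 1. Introduction

The selection of main effects and interactions is one of the problems for which Yuan and Lin (2006) designed the group lasso. In a complete balanced layout the effects are orthogonal, and the procedure thresholds each of them separately. Empty cells destroy the orthogonality and make the saturated model singular. Nardi and Rinaldo (2008) present such layouts as an example covered by their framework, in which uniqueness follows from a block coherence condition, model selection consistency from an irrepresentable condition, and oracle inequalities from a restricted eigenvalue condition. Assumptions of the same kinds appear in Bach (2008), Eldar et al. (2010) and Lounici et al. (2011).

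Whether a sparse model survives the loss of some cells depends on an uncertainty principle: a table with few non-zero entries should have many non-zero effects. For two-level factors this is the principle of Donoho and Stark (1989). With more levels, their inequality counts coefficients rather than effects, and one interaction can hold most of the coefficients. Valyuzhenich and Vorob'ev (2018) and Chang and Fang (2025) bound the support of a table in terms of the orders of its interactions. Those results concern exact zeros and do not provide estimators.

Our purpose is to find how far the three conditions of Nardi and Rinaldo (2008) can be relaxed in their ANOVA example. The main tool is an uncertainty principle for mean squares whose sharp constant does not depend on the numbers of levels. It shows that a convex program reaches the limit of identifiability. We complement this with lower bounds showing that, for a fixed number $I\ge3$ of levels, both the ordinary group-lasso selector with non-random weights and the restricted eigenvalue condition stop exponentially short of that limit. All thresholds refer to the worst position of the empty cells and the worst model with $s$ effects.

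Section 2 gives the settings, the inequality and the identifiability threshold. Section 3 treats a fixed layout with increasing replication. In Section 4 the layout grows: Section 4.1 concerns the restricted eigenvalue condition, and Section 4.2 gives finite sample bounds that do not use it. Proofs are in Section 5 and the Appendix.

## 2. The ANOVA Settings

Consider $K$ factors with $I_1,\dots,I_K\ge2$ levels. Let $\mathcal I$ be the set of $N=\prod_kI_k$ cells. A *table* is a vector in $\mathbb R^{\mathcal I}$, $\|\cdot\|$ is the Euclidean norm, and $\delta_i$ is the indicator of a cell or level $i$.

The effects are indexed by the class $\mathcal H$ of subsets of $\{1,\dots,K\}$. With $J$ denoting a matrix of ones, let $P_h$ be the tensor product whose $k$-th factor is $\mathrm{Id}-J/I_k$ if $k\in h$ and $J/I_k$ otherwise. The $P_h$ project onto orthogonal subspaces $V_h$ of dimensions $d_h=\prod_{k\in h}(I_k-1)$. We write $f_h=P_hf$ and $\mathcal H(f)=\{h:f_h\ne0\}$. A subscript $S\subseteq\mathcal H$ denotes summation over $h\in S$, as in $V_S$, $f_S$ and $d_S$. Set

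$$|f|_h^2=\frac{\|f_h\|^2}{d_h},\qquad \|f\|_*^2=\sum_h|f|_h^2,\qquad |f|_\infty=\max_h|f|_h .$$

Thus $|f|_h^2$ is the usual mean square for the effect $h$.

Let $E\subset\mathcal I$ be the set of empty cells, with $1\le m=|E|<N$, and let $\mathbb R^E$ be the space of tables vanishing outside $E$. Every cell $i\notin E$ contains $n_i\ge r$ observations with mean $\mu^0(i)$ and iid errors. The table $Y$ holds the cell averages and is zero on $E$. We assume that $\mathcal H_0=\mathcal H(\mu^0)$ has at most $s$ elements, where $s\ge1$, and we put $d_0=d_{\mathcal H_0}$.

Replication is *equal* if $n_i=r$ for all $i\notin E$. In that case the estimator of Nardi and Rinaldo (2008), whose blocks are orthonormalized on the observed data, minimizes

$$\frac12\|Y-\mu\|_o^2+\sum_h\lambda_h\|\mu_h\|_o,\qquad \|f\|_o^2=\sum_{i\notin E}f(i)^2, \tag{1}$$

with all scale factors absorbed in the weights $\lambda_h\ge 0$. We call (1) the *ordinary* group lasso.

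### 2.1. An Inequality for Mean Squares

Throughout, $\gamma=m/2^K$.

**Theorem 2.1.** *If the table $f$ has at most $m$ non-zero entries, then*

$$\max_h|f|_h^2\le\frac m{2^K}\sum_h|f|_h^2. \tag{2}$$

To handle noise we need the following stronger form.

**Proposition 2.2.** *For every $E$ there is a linear map $M$ on $\mathbb R^{\mathcal I}$, which can be applied in $O(N^2)$ operations, such that for all $h$:*

*(a) $Mf=f$ for $f\in\mathbb R^E$;*

*(b) $|Mg|_h^2\le\gamma\|g\|_*^2$ for every table $g$;*

*(c) $\mathbb E|MZ|_h^2\le\gamma$ if $Z$ has iid $N(0,1)$ entries.*

**Remarks.**

1. The use of mean squares is forced. Since $\|P_h\delta_i\|^2=d_h/N$, inequality (2) with $m=1$ fails for any positive weighting of the sums of squares that is not proportional to $1/d_h$.
2. The Donoho–Stark principle gives $m\,d_{\mathcal H(f)}\ge N$ for $f\neq0$, while (2) gives $m|\mathcal H(f)|\ge2^K$. They agree for two-level factors. In general neither implies the other.
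3. The form $\|f\|_*^2$ is a multiple of the noise stability of $f$ for a suitable product noise. Related lower bounds for noise operators acting on sparse functions arise in population recovery (De et al., 2016).

### 2.2. Example: Models That Cannot Be Distinguished

For $0\le j<K$, let

$$F_j=(\delta_1-\delta_2)^{\otimes j}\otimes\delta_1^{\otimes(K-j)}.$$

This table has $2^j$ non-zero entries. Its non-zero effects are the $2^{K-j}$ sets containing $\{1,\dots,j\}$, and their mean squares are equal. Hence it attains equality in (2).

**Proposition 2.3.** *If $2sm<2^K$, two tables with at most $s$ effects each that agree outside $E$ are equal. Conversely, suppose that $sm\ge2^K$, or that $m$ is a power of two and $2sm\ge2^K$. Then, for some $E$ of size $m$, two tables with disjoint non-empty sets of at most $s$ effects agree outside $E$.*

In the second case the two tables generate the same data, so no model selector is consistent for both.

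**Remark.** With $I$ levels per factor and one empty cell, the largest correlation between two blocks is at least $(1-1/I)^K/\sqrt{I-1}$. Condition (U($c$)) of Nardi and Rinaldo (2008), applied to the normalized Gram matrix, requires this correlation to be at most $1/s$. It therefore needs $s\le\sqrt{I-1}\,(I/(I-1))^K$, whereas uniqueness holds for all $s<2^{K-1}$.

## 3. Fixed-Layout Asymptotics

Here we use the assumption

(F) the layout, $E$ and $\mu^0$ are fixed, $r\to\infty$, and the errors have mean zero and variance $\sigma^2\in(0,\infty)$.

Yates (1933) filled in missing values by minimizing the residual sum of squares. Theorem 2.1 suggests minimizing the sum of the residual *mean* squares. We define the *mean-square group lasso* by

$$\min_{\mu\in\mathbb R^{\mathcal I},\ f\in\mathbb R^E}\ \frac12\sum_h|Y+f-\mu|_h^2+\lambda\sum_h|\mu|_h . \tag{3}$$

This is a group lasso with a preconditioned loss. Preconditioning was used for the lasso, with a different transformation, by Jia and Rohe (2015).

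**Theorem 3.1.** *Assume (F) and $2sm<2^K$. If $\lambda\to0$ and $\sqrt r\lambda\to\infty$, then, with probability tending to one, (3) has a unique solution $\widehat\mu$ and $\mathcal H(\widehat\mu)=\mathcal H_0$. Moreover, $\widehat\mu-\mu^0=O_P(\lambda)$.*

The non-empty cells may be arbitrarily unbalanced. By Proposition 2.3, the condition $2sm<2^K$ is exact when $m$ is a power of two, and is always within a factor of two of necessary.

The next result shows that changing the weights in (1) cannot achieve the same.

**Theorem 3.2.** *Assume (F), equal replication, $m=1$ and $s\le2^K-2$. Let $T$ consist of $s+1$ effects of largest dimension, and put*

$$\Gamma=\sum_{h\in T}\frac{d_h}{N-d_T+2d_h}.$$

*(i) If $\Gamma>1$, then for any non-random sequences of weights $\lambda_h=\lambda_h(r)$ there is a $\mu^0$ with $s$ effects such that*

$$\liminf_{r\to\infty}\ \mathbb P\{\text{some solution of (1) has }\mathcal H(\widehat\mu)=\mathcal H_0\}\le\tfrac12 .$$

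*(ii) If $\Gamma<1$, there are non-random weights for which (1) is model selection consistent at every $\mu^0$ with at most $s$ effects.*

**Remarks.**

1. In a $3\times3\times3$ layout with one empty cell and $s=3$, we have $\Gamma=8/23+12/15>1$. No choice of non-random weights works for (1), while Theorem 3.1 applies because $6<8$.
2. Let all factors have $I\ge3$ levels and let $K$ be large. Then $p_h=d_h/N$ is the law of a random set that omits each factor independently with probability $1/I$. The effects omitting at most $K/I+K^{2/3}$ factors form a set $T$ with $p_T\to1$. Since $\max_hp_h\to0$, we get $\Gamma\to\infty$. Hence (1) fails at
$$s=\exp\{K(H(1/I)+o(1))\},\qquad H(t)=-t\log t-(1-t)\log(1-t).$$
For ten levels this is about $1.38^K$, against $2^{K-1}$ for (3).
3. The adaptive weights of Nardi and Rinaldo (2008) are random and are not covered by part (i). They are computed from the saturated least squares estimator, which is not unique when a cell is empty.

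## 4. Double Asymptotics

We now allow the number of factors, $s$ and $m$ to grow.

### 4.1. The Restricted Eigenvalue Condition

In this subsection replication is equal and every factor has the same fixed number $I$ of levels. For $c>0$, the restricted eigenvalue of Nardi and Rinaldo (2008), adapted from Bickel et al. (2009), is

$$\kappa(s,c)=\inf\frac{\|f\|_o}{\big(\sum_{h\in S}\|f_h\|_o^2\big)^{1/2}} .$$

The infimum runs over $|S|\le s$ and over tables with non-zero denominator satisfying

$$\sum_{h\notin S}\lambda_h\|f_h\|_o\le c\sum_{h\in S}\lambda_h\|f_h\|_o. \tag{4}$$

Their error bounds are proportional to $\kappa(s,3)^{-2}$.

For a unit vector $g\in\mathbb R^I$ define

$$A(g)=H\Big(\frac1I\big(\textstyle\sum_jg_j\big)^2\Big),\qquad B(g)=-\sum_jg_j^2\log g_j^2,$$

and let $\mathcal R_I=\operatorname{conv}\{(A(g),B(g)):\|g\|=1\}+[0,\infty)^2$.

**Theorem 4.1.** *Fix $a,b\ge0$ and $c>0$, and let $s=\lfloor e^{aK}\rfloor$. There is a $c'>0$ such that the following hold for all large $K$.*

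*(i) If $(a,b)\notin\mathcal R_I$, then $\kappa(s,c)\ge1-e^{-c'K}$ for equal positive weights and every $E$ with $|E|\le e^{bK}$.*

*(ii) If $(a,b)$ is interior to $\mathcal R_I$, there is an $E$ with $|E|\le e^{bK}$ such that $\kappa(s,c)\le e^{-c'K}$ for all weights.*

**Remarks.**

1. Normalizing $\delta_1$, $\delta_1-\delta_2$ and $\delta_1-\mathbf 1/I$ shows that $\mathcal R_I$ contains
$$(H(1/I),0),\qquad(0,\log2),\qquad\Big(0,\ \log I-\tfrac{I-2}{I}\log(I-1)\Big).$$
Identifiability holds on the triangle $a+b<\log2$. For every $I\ge3$, part (ii) applies on an open part of that triangle. As $I\to\infty$, it applies to the whole interior except for a neighborhood of the origin of radius $O(\log I/I)$.
2. Part (i) uses the tensorization of $\ell_p\to\ell_q$ norms. Schwonnek (2018) used this method to prove additivity of entropic uncertainty relations for pairs of bases. We adapt it to the blocks $V_h$.

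### 4.2. Inequalities for Estimation and Selection

We return to arbitrary levels and replication, and assume

(N) the errors are $N(0,\sigma^2)$, and $\sigma$ and the bound $s$ are known.

Let $\bar Y$ be the unobserved complete table obtained by adding $r$ independent observations to each empty cell. We first reconstruct $\bar Y$. Fix $x\ge K$, put $\tau=6\sigma\sqrt{x/r}$ and $L=\mathrm{Id}-M$, and compute

$$\check\mu\in\arg\min\Big\{\sum_h|\mu|_h:\ |L(Y-\mu)|_\infty\le\tau\Big\},\qquad \widetilde Y=\check\mu+L(Y-\check\mu). \tag{5}$$

The first step is a block form of the Dantzig selector of Candès and Tao (2007). It is a second-order cone program of size polynomial in $N$. The second step is a bias correction in the manner of Zhang and Zhang (2014). We then apply the complete-table group lasso to $\widetilde Y$:

$$\widehat\mu_h=\Big(1-\frac{t_h}{|\widetilde Y|_h}\Big)_+\widetilde Y_h,\qquad t_h=\frac\sigma{\sqrt r}\Big(1+2\sqrt{\frac x{d_h}}\Big)+\omega,$$

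where $\eta=\sqrt{2sm/2^K}$ and $\omega=3\eta\tau/(1-\eta)$.

**Theorem 4.2.** *Assume (N) and $2sm<2^K$. With probability at least $1-2e^{-x}$,*

$$|\widetilde Y-\bar Y|_\infty\le\omega,\qquad\mathcal H(\widehat\mu)\subseteq\mathcal H_0,\qquad|\widehat\mu-\mu^0|_h\le2t_h\ \text{ for all }h. \tag{6}$$

*On this event, $\mathcal H(\widehat\mu)=\mathcal H_0$ if $|\mu^0|_h>2t_h$ for all $h\in\mathcal H_0$. If $8smx\le2^K$, then also*

$$\|\widehat\mu-\mu^0\|^2\le C\,\frac{\sigma^2}{r}\,\big(d_0+|\mathcal H_0|\,x\big) \tag{7}$$

*for an absolute constant $C$.*

**Remarks.**

1. The loss in (7) includes the empty cells. For $x=K$, (7) is the usual group-lasso bound for a complete balanced table. Under equal replication, the term $\sigma^2d_0/r$ is unavoidable in the minimax sense even if the table is complete and $\mathcal H_0$ is known.
2. With $x=K$ and $K$ large, (7) holds throughout the triangle $a+b<\log2$. This includes the layouts of Theorem 4.1(ii) in that triangle, for which $\kappa^{-2}$ is exponentially large.
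3. The noise in $\bar Y$ has root mean square of order $\sigma/\sqrt r$ under equal replication. If $smx=o(2^K)$, then $\omega=o(\sigma/\sqrt r)$. Every effect of the complete table is then reconstructed to within a vanishing fraction of its sampling error.
4. We do not claim that the signal strength required for selection is optimal. In orthogonal models, large groups can be selected before they can be estimated (Butucea et al., 2023).

## 5. Proofs

*Proof of Theorem 2.1 and Proposition 2.2.* The theorem follows from (a) and (b). Put

$$Q_h(g)=N|g|_h^2,\qquad Q(g)=2^{-K}\sum_hQ_h(g).$$

We construct $M=M_E$ by induction on $K$, so that (a) holds together with

$$Q_h(Mg)\le m\,Q(g),\qquad \mathbb E\,Q_h(MZ)\le m\prod_{k\le K}\frac{I_k}2. \tag{8}$$

These are (b) and (c). We set $M_\emptyset=0$. For $K=0$, tables are scalars and $M_E$ is the identity when $E$ is non-empty.

*Slicing.* Let $K\ge1$, $I=I_K$ and $\rho=(I-2)/(2(I-1))$. Write $g^1,\dots,g^I$ for the slices of $g$ along the last factor and $g^+$ for their sum. Fix $h$. Let $[\cdot,\cdot]$ and $[\cdot]$ be the bilinear form and seminorm associated with $Q_{h\setminus\{K\}}$ on $(K-1)$-way tables.

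The matrix of $Q_h$ is $NP_h/d_h$, which is obtained by dividing each tensor factor of $P_h$ by its diagonal entry. Hence

$$Q_h(g)=\sum_j[g^j]^2+\theta\sum_{j\ne l}[g^j,g^l], \tag{9}$$

where $\theta=1$ if $K\notin h$ and $\theta=-1/(I-1)=2\rho-1$ if $K\in h$. These two values average to $\rho$, so averaging (9) over $h$ gives

$$Q(g)=(1-\rho)\sum_jQ(g^j)+\rho\,Q(g^+). \tag{10}$$

Since $|\theta-\rho|=1-\rho$, we have $\theta[g^j,g^l]\le\rho[g^j,g^l]+(1-\rho)[g^j][g^l]$. Therefore

$$Q_h(g)\le(1-\rho)\Big(\sum_j[g^j]\Big)^2+\rho\,[g^+]^2. \tag{11}$$

*Construction.* Let $E_j$ be the slices of $E$, let $E_+=\bigcup_jE_j$, and put $\pi_j=|E_j|/m$. Then $\sum_j\pi_j=1$ and $|E_+|\le m$. Define $v=Mg$ by

$$u_j=M_{E_j}g^j,\qquad u_+=M_{E_+}g^+,\qquad D=u_+-\sum_ju_j,\qquad v^j=u_j+\rho\pi_jD .$$

This map does not depend on $h$. If $g\in\mathbb R^E$, then $u_j=g^j$ and $D=0$, which proves (a). The recursion takes $O(K\prod_k(I_k+1))=O(N^2)$ operations.

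*First inequality in (8).* If $\pi_j=0$, then $u_j=v^j=0$, and we omit such indices. Substituting $u_j=v^j-\rho\pi_jD$ and $u_+=v^++(1-\rho)D$, the cross terms cancel and

$$(1-\rho)\sum_j\frac{[u_j]^2}{\pi_j}+\rho[u_+]^2=(1-\rho)\sum_j\frac{[v^j]^2}{\pi_j}+\rho[v^+]^2+\rho(1-\rho)[D]^2 .$$

The right side is at least $Q_h(v)$, by the Cauchy–Schwarz inequality and (11). By induction, $[u_j]^2\le m\pi_jQ(g^j)$ and $[u_+]^2\le mQ(g^+)$. So the left side is at most $mQ(g)$, by (10).

*Second inequality in (8).* Choose unit vectors $\phi_1,\dots,\phi_I$ with pairwise inner products $\theta$. They are either equal or the vertices of a regular simplex. Put $\bar\phi=\sum_j\pi_j\phi_j$ and $t=\|\bar\phi\|\le1$. By (9), $Q_h(v)$ is the squared tensor-product seminorm of

$$\sum_j\phi_j\otimes v^j=\sum_j(\phi_j-\rho\bar\phi)\otimes u_j+\rho\,\bar\phi\otimes u_+ .$$

Take $g=Z$ and $W=m\prod_{k<K}(I_k/2)$. The $u_j$ are independent and centered, with $\mathbb E[u_j]^2\le\pi_jW$. The entries of $Z^+$ have variance $I$, so $\mathbb E[u_+]^2\le IW$. Also,

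$$\sum_j\pi_j\|\phi_j-\rho\bar\phi\|^2=1-(2\rho-\rho^2)t^2\le1-2\rho(1-\rho)t^2 .$$

The triangle inequality in $L_2$, followed by the Cauchy–Schwarz inequality, gives

$$\mathbb E\,Q_h(v)\le W\Big(\sqrt{1-2\rho(1-\rho)t^2}+\rho t\sqrt I\Big)^2\le W\Big(1+\frac{\rho I}{2(1-\rho)}\Big)=\frac{WI}2 .$$

This completes the induction. □

*Proof of Proposition 2.3.* The difference $f$ of the two tables lies in $\mathbb R^E$ and has at most $2s$ effects. Summing (2) over these effects gives $\|f\|_*^2\le2s\gamma\|f\|_*^2$, so $f=0$.

For the converse, take $j=\min\{\lfloor\log_2m\rfloor,K-1\}$. Under either hypothesis $2^{K-j-1}\le s$. Let $E$ contain the support of $F_j$, and split $\mathcal H(F_j)$ into halves $S$ and $S'$. The tables $(F_j)_S$ and $-(F_j)_{S'}$ agree outside $E$. □

*Proof of Theorem 3.1.* We use the witness argument of Fuchs (2005) and Wainwright (2009), in the inner product of $\|\cdot\|_*$. The $P_h$ remain orthogonal projections in this inner product. Let $\Pi$ be the orthogonal projection onto $\mathbb R^E$. By (2), $P_h\Pi$ and its adjoint $\Pi P_h$ have norm at most $\sqrt\gamma$. Hence $P_h\Pi P_{h'}$ has norm at most $\gamma$ and, with $S=\mathcal H_0$,

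$$|\Pi g|_\infty\le s\gamma\,|g|_\infty\qquad\text{for }g\in V_S. \tag{12}$$

After minimizing over $f$, the loss in (3) is $\frac12\|(\mathrm{Id}-\Pi)(Y-\mu)\|_*^2$. The table $w=(\mathrm{Id}-\Pi)(Y-\mu^0)$ depends only on the errors outside $E$, so $|w|_\infty=o_P(\lambda)$.

Let $\mu^0+\Delta$ minimize (3) over $V_S$. The negative gradient of the loss at this point is $z=w-\Delta+\Pi\Delta$, and optimality gives $|z|_h\le\lambda$ for $h\in S$. By (12),

$$|\Delta|_\infty\le\frac{\lambda+|w|_\infty}{1-s\gamma}.$$

Thus $\Delta=O_P(\lambda)$, and all effects in $S$ are retained with probability tending to one. For $h\notin S$,

$$|z|_h\le|w|_\infty+s\gamma|\Delta|_\infty\le\frac{s\gamma\lambda+|w|_\infty}{1-s\gamma}.$$

Since $2s\gamma<1$, this is less than $\lambda$ with probability tending to one. The restricted minimizer then solves (3).

All solutions share the value of $(\mathrm{Id}-\Pi)\mu$, and hence of $z$. The strict inequalities place them all in $V_S$. Uniqueness follows because $V_S\cap\mathbb R^E=\{0\}$. □

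*Proof of Theorem 3.2.* Let $E=\{i_0\}$ and define

$$p_h=\frac{d_h}N,\qquad q_h=\frac{p_h}{1-p_T+2p_h},\qquad a_h=P_h\delta_{i_0},\qquad\ell_h=\lambda_h\|a_h\|_o .$$

Then $\Gamma=q_T$, $\|a_h\|_o^2=p_h(1-p_h)$, and

$$\langle a_h,g\rangle_o=g_h(i_0)-p_h\,g(i_0) \tag{13}$$

for every table $g$. All $2^K$ effects of $\delta_{i_0}$ are non-zero, so $\|\cdot\|_o$ is a norm on $V_S$ whenever $S\ne\mathcal H$. Consequently, if the weights on $\mathcal H_0$ tend to zero, comparison of the objective with its value at $\mu^0$ shows that the minimizer of (1) over $V_{\mathcal H_0}$ converges in probability to $\mu^0$.

(i) Suppose first that $\lambda_h\ge c_0>0$ along a subsequence, for some $h\in T$. Choose $\mu^0$ with $s$ effects, including $h$, and with $\|\mu^0\|_o<c_0$. If $\widehat\mu_h\ne0$, the optimality conditions give $\lambda_h\le\|Y-\widehat\mu\|_o\le\|Y\|_o$. This event has vanishing probability along the subsequence.

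Otherwise all weights on $T$ tend to zero. For each $r$, some $h'\in T$ satisfies $\ell_{h'}\le\ell_Tq_{h'}/\Gamma$. Pass to a subsequence on which $h'$ is constant, and let $S=T\setminus\{h'\}$. We have $\ell_S\ge(1-q_{h'})\ell_T$ and $q_{h'}/p_{h'}=(1-q_{h'})/(1-p_S)$. Hence

$$\frac{\ell_{h'}}{p_{h'}}\le\frac1\Gamma\,\frac{\ell_S}{1-p_S}. \tag{14}$$

Take $\mu^0=a_S$ and

$$v=\frac{a_S}{1-p_S}+\frac{a_{h'}}{p_{h'}}.$$

By (13), $\langle v,g\rangle_o=0$ for $g\in V_S$. Also $\|v\|_o>0$, because $0\neq v\in V_T$.

Suppose a solution has $\mathcal H(\widehat\mu)=S$. It is then the minimizer over $V_S$, so $\widehat\mu_h=a_h+o_P(1)$ for $h\in S$. The optimality conditions give

$$\langle a_h,Y-\widehat\mu\rangle_o=\lambda_h\frac{\langle a_h,\widehat\mu_h\rangle_o}{\|\widehat\mu_h\|_o}=(1+o_P(1))\ell_h\quad(h\in S),\qquad\langle a_{h'},Y-\widehat\mu\rangle_o\ge-\ell_{h'}.$$

With (14), these imply

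$$\langle v,Y-\mu^0\rangle_o=\langle v,Y-\widehat\mu\rangle_o\ge\Big(1-\frac1\Gamma+o_P(1)\Big)\frac{\ell_S}{1-p_S}.$$

Outside an event of vanishing probability, correct selection therefore forces $\langle v,Y-\mu^0\rangle_o\ge0$. By the central limit theorem, the probability of this inequality tends to $1/2$.

(ii) Choose the weights so that $\ell_h=\lambda q_h$, where $\lambda\to0$ and $\sqrt r\lambda\to\infty$. Let $S=\mathcal H_0$ and $h'\notin S$. Since $q_h$ increases with $p_h$, the choice of $T$ gives $q_S+q_{h'}\le\Gamma<1$ and $p_S+p_{h'}\le p_T$. Thus

$$\frac{q_S}{1-p_S}<\frac{1-q_{h'}}{1-p_T+p_{h'}}=\frac{q_{h'}}{p_{h'}}. \tag{15}$$

Let $\mu^0+\Delta$ be the minimizer over $V_S$. It retains every effect in $S$ with probability tending to one. By (13) and optimality,

$$(1-p_S)|\Delta(i_0)|=|\langle a_S,\Delta\rangle_o|\le\lambda q_S+o_P(\lambda).$$

For $g\in V_{h'}$ with $\|g\|_o=1$, we have $\langle g,\Delta\rangle_o=-g(i_0)\Delta(i_0)$, and (13) gives $|g(i_0)|\le p_{h'}/\|a_{h'}\|_o$. Hence, uniformly in such $g$,

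$$|\langle g,Y-\mu^0-\Delta\rangle_o|\le\frac{\lambda\,p_{h'}q_S}{\|a_{h'}\|_o(1-p_S)}+o_P(\lambda).$$

By (15), this is less than $\lambda_{h'}$ with probability tending to one. As in the previous proof, the restricted minimizer is then the unique solution. □

*Proof of Theorem 4.1.* (i) The set $\mathcal R_I$ is closed, convex and stable under increasing either coordinate. By separation, there are $w_1,w_2\ge0$ and $\epsilon>0$ such that

$$w_1A(g)+w_2B(g)\ge w_1a+w_2b+2\epsilon$$

for every unit vector $g$. For small $t>0$ put $1/q=1/2-tw_1$, $1/p=1/2+tw_2$ and $\mathcal N(f)=(\sum_h\|f_h\|^q)^{1/q}$.

For a one-way table $g$ of unit norm, $\log\mathcal N(g)$ equals $-tw_1$ times the Rényi entropy of order $q/2$ of $(\|g_h\|^2)_h$. Likewise, $\log\|g\|_p$ equals $tw_2$ times the Rényi entropy of order $p/2$ of $(g_j^2)_j$. On a finite simplex, Rényi entropies converge uniformly to the Shannon entropy as the order tends to one. So, for some fixed small $t$,

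$$\mathcal N(g)\le C_0\|g\|_p\quad\text{for all }g\in\mathbb R^I,\qquad C_0=e^{-t(w_1a+w_2b+\epsilon)} .$$

Lemma 6.1 and Hölder's inequality now give, for $f\in\mathbb R^E$ and $|S|\le s$,

$$\|f_S\|\le s^{tw_1}C_0^K\,m^{tw_2}\|f\|\le\zeta\|f\|,\qquad\zeta=e^{-t\epsilon K}.$$

By duality, $\|1_Eg\|\le\zeta\|g\|$ for every table $g$ with at most $s$ effects. In particular, $\|g\|_o\ge\|g\|/2$ on each $V_h$ when $K$ is large.

Let $f$ satisfy (4) with equal weights. Then $\sum_{h\notin S}\|f_h\|\le2c\sqrt s\|f\|$. Order the effects outside $S$ by decreasing norm and cut them into consecutive batches $T_1,T_2,\dots$ of size $s$, the last possibly smaller. Each norm in a batch is at most the average norm in the preceding batch, so

$$\sum_j\|f_{T_j}\|\le\|f\|+s^{-1/2}\sum_{h\notin S}\|f_h\|\le(1+2c)\|f\|.$$

Hence $\|1_Ef\|\le(2+2c)\zeta\|f\|$. The denominator in the definition of $\kappa$ is at most $\|f\|$, so $\kappa(s,c)\ge1-(2+2c)\zeta$.

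(ii) Some finite convex combination of pairs $(A(g),B(g))$ is strictly smaller than $(a,b)$ in both coordinates. Let $F$ be a tensor product of $K-1$ of these unit vectors, used in asymptotically the same proportions. Both $(\|F_h\|^2)_h$ and $(F(i)^2)_i$ are product distributions. For some $\epsilon>0$ and large $K$, their entropies are at most $(a-2\epsilon)K$ and $(b-2\epsilon)K$. Put

$$S'=\{h:\|F_h\|^2\ge e^{-(a-\epsilon)K}\},\qquad E'=\{i:F(i)^2\ge e^{-(b-\epsilon)K}\}.$$

Then $|S'|\le s/2$ and $|E'|\le e^{bK}$ for large $K$. Hoeffding's inequality for the log-probabilities shows that $\|F-F_{S'}\|$ and $\|F-1_{E'}F\|$ are exponentially small.

Take $E=E'\times\{1\}$ and $f=F_{S'}\otimes\delta_1$. Then $\|f\|\to1$ and $\|f\|_o$ is exponentially small. The set $S=\mathcal H(f)$ has at most $s$ elements, and (4) holds for all weights.

The last tensor factor of each $f_h$ is $\mathbf 1/I$ or $\delta_1-\mathbf 1/I$. Each of these vectors has at least a fraction $1/I$ of its squared norm outside level 1. Therefore $\sum_{h\in S}\|f_h\|_o^2\ge\|f\|^2/I$, which proves the claim. □

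*Proof of Theorem 4.2.* The table $\varepsilon=\bar Y-\mu^0$ is centered Gaussian with covariance at most $(\sigma^2/r)\mathrm{Id}$. A centered Gaussian vector with covariance $\Sigma$ has norm at most $\sqrt{\operatorname{tr}\Sigma}+2\sqrt{x\|\Sigma\|_{\rm op}}$, except with probability $e^{-2x}$. Apply this to $P_h\varepsilon$ and to $P_hM\varepsilon$. For the latter, use Proposition 2.2(c) and $\|\Sigma\|_{\rm op}\le\operatorname{tr}\Sigma$. With probability at least $1-2^{K+1}e^{-2x}\ge1-2e^{-x}$, for all $h$,

$$|\varepsilon|_h\le\frac\sigma{\sqrt r}\Big(1+2\sqrt{\frac x{d_h}}\Big)\le\frac\tau2,\qquad|M\varepsilon|_h\le\frac{\sqrt\gamma\,\tau}2. \tag{16}$$

We work on this event and adapt the sup-norm argument of Lounici (2008). By Proposition 2.2(a), $LY=L\bar Y$, so $\mu^0$ is feasible in (5). For $\Delta=\check\mu-\mu^0$ we obtain

$$|L\Delta|_\infty\le2\tau,\qquad\sum_{h\notin\mathcal H_0}|\Delta|_h\le\sum_{h\in\mathcal H_0}|\Delta|_h .$$

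The second inequality implies $\|\Delta\|_*^2\le|\Delta|_\infty\sum_h|\Delta|_h\le2s|\Delta|_\infty^2$. Proposition 2.2(b) then gives $|M\Delta|_\infty\le\eta|\Delta|_\infty$. Since $\Delta=L\Delta+M\Delta$, we get $|\Delta|_\infty\le2\tau/(1-\eta)$.

Now $\widetilde Y-\bar Y=M\Delta-M\varepsilon$ and $\sqrt\gamma\le\eta$, so

$$|\widetilde Y-\bar Y|_\infty\le\frac{2\eta\tau}{1-\eta}+\frac{\eta\tau}2\le\omega .$$

Together with (16), this gives $|\widetilde Y-\mu^0|_h\le t_h$ for every $h$. Thresholding therefore removes all effects outside $\mathcal H_0$, and it moves each other effect by at most $t_h$. This proves (6) and the statement on selection.

If $8smx\le2^K$, then $\eta\le1/(2\sqrt x)\le1/2$ and $\omega\le18\sigma/\sqrt r$. Hence

$$\|\widehat\mu_h-\mu^0_h\|\le\frac{2\sigma}{\sqrt r}\big(19\sqrt{d_h}+2\sqrt x\big).$$

Squaring and summing over $\mathcal H_0$ gives (7). □

## 6. Appendix

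**Lemma 6.1.** *Let $1\le p\le2\le q<\infty$ and $\mathcal N(f)=(\sum_h\|f_h\|^q)^{1/q}$. If $\mathcal N(g)\le C_0\|g\|_p$ for all one-way tables with $I$ levels, then $\mathcal N(f)\le C_0^K\|f\|_p$ for all $K$-way tables with $I$ levels per factor.*

*Proof of Lemma 6.1.* Let $f^j$ be the slices of $f$ along the last factor. For $h\subseteq\{1,\dots,K-1\}$ and a cell $i$ of the first $K-1$ factors, put $g_{h,i}=((f^j)_h(i))_{j\le I}$. Then

$$\big(\|f_h\|^q+\|f_{h\cup\{K\}}\|^q\big)^{2/q}\le\sum_i\mathcal N(g_{h,i})^2\le C_0^2\sum_i\|g_{h,i}\|_p^2\le C_0^2\Big(\sum_j\|(f^j)_h\|^p\Big)^{2/p}.$$

The first and last steps are the triangle inequalities in $\ell_{q/2}$ and $\ell_{2/p}$. Take square roots and then the $\ell_q$ norm over $h$. Since $p\le q$, Minkowski's inequality gives

$$\mathcal N(f)\le C_0\Big(\sum_j\mathcal N(f^j)^p\Big)^{1/p}.$$

The result follows by induction on $K$. □
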